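# A Short Analysis of Multivariate Singular Spectrum Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Alomar and Shah bound the imputation and in-sample forecasting errors of multivariate singular spectrum analysis (mSSA) at the rate $1/\sqrt{NT}$, for $N$ series of length $T$. Their proof uses a row-wise perturbation bound for the truncated SVD and a linear recurrence for the latent series. We give a short proof that needs neither. Erasing the row to be forecast perturbs the Page matrix by no more than the usual noise bound, so one operator-norm inequality handles both tasks. We lose no logarithm and improve the dependence on the sampling probability and the Hankel rank. A moment computation recovers the stated power of the number of factors for imputation. For forecasting, we show that the stated power is false and prove a corrected bound.

## 1 Introduction

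Related time series can be denoised and forecast more accurately together than one at a time. The main theorem of [1] quantifies this gain for mSSA.

**Setup.** There are $N$ latent series $f_1,\dots,f_N$. For $n\in[N]$ and $t\in[T]$, the noisy value $f_n(t)+\eta_n(t)$ is revealed with probability $\rho$. Each $f_n$ combines $R$ common factors, whose Hankel matrices have rank at most $G$ up to an entrywise error $\epsilon$. The noise level is $\gamma$.

**Goal.** We seek a short, self-contained proof of the imputation and in-sample forecasting guarantees, Theorems 4.1 and 4.2 of [1]. The variance and online extensions in [1] are not treated.

### 1.1 Multivariate Singular Spectrum Analysis

mSSA cuts every series into blocks of length $L$ and uses the blocks as the columns of a *stacked Page matrix*. It imputes by truncating the SVD of this matrix. It forecasts by regressing the last row on the principal components of the other rows.

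For $L=\sqrt{NT}$ and a balanced spectrum, the two mean squared error bounds displayed in [1] are

$$C_1\,\gamma^{q}\,\frac{R^2G^3}{\rho^3}\Big(\frac1{\sqrt{NT}}+\epsilon^2\Big)\log L,\tag{1}$$

with $q=2$ for imputation and $q=4$ for forecasting. Here $C_1$ is polynomial in the bounds on the factors and loadings. We read (1) with $\gamma\ge1$, since neither error need vanish on noiseless data (see Appendix D.2).

### 1.2 Our Contributions

**One Inequality for Both Tasks.** We apply the Eckart–Young inequality to the Page matrix, and again to the same matrix with its last row erased. This gives Theorems 4.1 and 4.2. No population regression vector is constructed, and no $\ell_{2,\infty}$ bound is used.

**The Power of $R$.** These theorems match or improve (1) in every parameter except $R$. For imputation, Theorem 4.3 also recovers $R^2$, and so implies (1) as displayed.

For forecasting we do not obtain $R^2$, and Proposition 4.1 shows that no proof can. We obtain $R^5G$. The forecasting theorem of [1] is deduced from its Theorem H.1, whose constant depends on $R$. Following $R$ through equation (38) and Proposition H.2 there already gives $R^5G^3$.

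*Table 1: Coefficient of $C_1(1/\sqrt{NT}+\epsilon^2)$ when $L=\sqrt{NT}$ and $\gamma\ge1$.*

| | Imputation | Forecasting |
|---|---|---|
| Displayed in [1] | $\gamma^2R^2G^3\rho^{-3}\log L$ | $\gamma^4R^2G^3\rho^{-3}\log L$ (fails for large $R$) |
| Theorems 4.1 and 4.2 | $\gamma^2R^3G\rho^{-2}$ | $\gamma^2R^5G\rho^{-2}$ |
| Theorem 4.3 | $\gamma^2R^2G\rho^{-3}$ | – |

### 1.3 Literature Review

**mSSA.** The proof in [1] bounds the error in every row of the truncated SVD, using the Davis–Kahan theorem and several concentration events. It then multiplies this bound by $\|\beta^*\|_1^2$, where $\beta^*$ is a linear recurrence for the latent series. Proposition H.1 there asserts $\|\beta^*\|_1\le CRG$, but its proof controls only the number of nonzero coefficients. The journal version [2] and the extension to autoregressive noise [3] also work through $\beta^*$.

We keep the low-rank construction of [1] and its trace computation for the regression noise, and reprove both. Zeroing the last row appears in the algorithm of [2], where it serves to secure independence.

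**Principal Component Regression.** The row-wise method comes from [4] and is developed in [5]. Shen [6] proves sharper coefficient bounds for fully observed, exactly low-rank designs, under a signal-to-noise condition. It is familiar in this literature that a balanced spectrum makes the minimum-norm coefficient vector short. That observation is the closest antecedent of our forecasting step.

**Matrix Perturbation.** Lemma B.1 is standard, as is its use for imputation; see equations (2)–(3) and Theorem 5 of Luo, Han and Zhang [7]. Its second part underlies a $\sin\Theta$ bound in the tradition of Wedin [8]. Appendix D.1 controls principal components through moments of a Gram matrix, as do Bai and Ng [9].

## 2 Spatio-Temporal Factor Model

We write $\|\cdot\|$ for the operator or Euclidean norm. The Frobenius, nuclear and entrywise maximum norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$. The pseudoinverse is $\dagger$, and $\odot$ is the entrywise product. Finally, $\|\xi\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{\xi^2/s^2}\le2\}$.

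### 2.1 The Model

The assumptions are those of [1].

**Property 2.1.** $f_n(t)=\sum_{k=1}^RU_{nk}W_k(t)$, where $|U_{nk}|\le\Gamma_1$ and $|W_k(t)|\le\Gamma_2$.

**Property 2.2.** For each $k$ there is $H^k\in\mathbb R^{T\times T}$ of rank at most $G$ with $|H^k_{ij}-W_k(i+j-1)|\le\epsilon$ for all $i,j$.

**Property 2.3.** The observation indicators $\delta_n(t)\sim\mathrm{Bernoulli}(\rho)$ and the noise variables $\eta_n(t)$ are all independent, with $\mathbb E\eta_n(t)=0$ and $\|\eta_n(t)\|_{\psi_2}\le\gamma$.

### 2.2 The Stacked Page Matrix is Approximately Low-Rank

Let $L$ divide $T$, put $\bar P=NT/L$, and assume $2\le L\le\bar P$. The stacked Page matrix $M\in\mathbb R^{L\times\bar P}$ and its approximation $A=\sum_{k=1}^RA^k$ have columns indexed by $(n,j)\in[N]\times[T/L]$:

$$M_{i,(n,j)}=f_n\big(i+(j-1)L\big),\qquad A^k_{i,(n,j)}=U_{nk}H^k_{i,\,(j-1)L+1}.$$

**Proposition 2.1.** Each $A^k$ has rank at most $G$, so $r:=\operatorname{rank}A\le RG$. Moreover, $\|M\|_{\max}\le R\Gamma_1\Gamma_2$ and $\|M-A\|_{\max}\le R\Gamma_1\epsilon$.

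## 3 mSSA Algorithm

**Notation.** Arrange $\delta$ and $\eta$ in the same way as $M$. The zero-filled data matrix is $Z=\delta\odot(M+\eta)$, and $\hat\rho=\max(1,\sum_{ij}\delta_{ij})/(NT)$. The row vectors $z,m,a$ are the last rows of $Z,M,A$.

For a matrix $B$, let $B^\circ$ be $B$ with its last row set to zero. Let $[B]_r$ be its SVD truncated to $r$ terms, with ties broken by a fixed scale-invariant rule. Let $\Pi_B$ be the orthogonal projector onto the row space of $[B]_r$. As in the theorems of [1], the algorithm retains exactly $r\ge1$ components.

**Imputation.** Output $\hat M=\hat\rho^{-1}[Z]_r$.

**Forecasting.** Let $\hat\beta$ be the minimum-norm minimizer of $\|z-\beta^\top[Z^\circ]_r\|$, and output $\hat m=\hat\rho^{-1}\hat\beta^\top Z^\circ$.

The normalization by $\hat\rho$ follows [1, Lemma F.1] and [2]. Zeroing the last row gives the same forecasts as deleting it. Since $\hat\beta$ lies in the column space of $[Z^\circ]_r$, we have $\hat\beta^\top Z^\circ=\hat\beta^\top[Z^\circ]_r$. A least-squares fit is a projection, so

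$$\hat m=\hat\rho^{-1}z\,\Pi,\qquad \Pi:=\Pi_{Z^\circ}.$$

## 4 Theoretical Results

### 4.1 Error Metrics

Following [1], define

$$\mathrm{MSE}_{\rm imp}=\frac{\mathbb E\|\hat M-M\|_F^2}{NT},\qquad \mathrm{MSE}_{\rm fore}=\frac{\mathbb E\|\hat m-m\|^2}{\bar P}.$$

### 4.2 Finite Sample Analysis

Throughout, we assume Properties 2.1–2.3 and $\rho\ge32\log(NT)/(NT)$. Let $\tau_1\ge\dots\ge\tau_r>0$ be the nonzero singular values of $A$. The balanced-spectrum condition of [1] is the following.

**Property 4.1.** $c_1NT/r\le\tau_r^2\le\tau_1^2\le c_2NT/r$ for constants $c_1,c_2>0$.

We use $C$ for absolute constants, and $C_1$ for polynomials in $\Gamma_1,\Gamma_2$ whose coefficients depend only on $c_1,c_2$. Put

$$K=\gamma+R\Gamma_1\Gamma_2,\qquad \mathcal E=\frac{K^2}{\rho^2L}+(R\Gamma_1\epsilon)^2,\qquad \mu^2=\frac{\|m\|^2}{\bar P}\le(R\Gamma_1\Gamma_2)^2 .$$

**Theorem 4.1 (Imputation).** $\mathrm{MSE}_{\rm imp}\le C\,r\,\mathcal E$.

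**Theorem 4.2 (Forecasting).** If the lower bound in Property 4.1 holds, then

$$\mathrm{MSE}_{\rm fore}\le C\,(1+\mu^2/c_1)\,r\,\mathcal E .$$

**Interpretation.** For $L=\sqrt{NT}$ and $\gamma\ge1$,

$$r\,\mathcal E\le C_1\frac{\gamma^2R^3G}{\rho^2}\Big(\frac1{\sqrt{NT}}+\epsilon^2\Big),$$

which gives the second row of Table 1. Theorem 4.1 needs no condition on the spectrum.

**Technical Idea.** The last row of $M$ has norm $O(\sqrt{\bar P})$, and the noise matrix has operator norm $O(\sqrt{\bar P})$. We may therefore view $Z^\circ/\rho$ as a noisy copy of the *whole* matrix $A$. Its leading row space nearly contains the row space of $A$, and hence the row we wish to forecast.

### 4.3 Dependence on the Number of Factors

**Theorem 4.3 (Imputation with $R^2$).** If Property 4.1 holds and $\gamma\ge1$, then

$$\mathrm{MSE}_{\rm imp}\le C_1\frac{\gamma^2R^2G}{\rho^3}\Big(\frac1L+\epsilon^2\Big).$$

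**Proposition 4.1.** For every $r\ge2$ there is a noiseless instance satisfying all the assumptions above, with $L=\sqrt{NT}$, $R=3r$, $G=2$ and $\rho=\Gamma_1=\Gamma_2=c_1=c_2=\mu=1$, for which

$$\mathrm{MSE}_{\rm fore}=1,\qquad \frac1{\sqrt{NT}}+\epsilon^2=\frac9{2r^3},\qquad L=2r^3.$$

**Interpretation.** On these instances, (1) with $\gamma=1$ is $O(\log r/r)$, while the forecasting error is $1$. The same comparison rules out every power of $R$ below $3$. For bounded $\mu$, Theorem 4.2 attains the power $3$.

## 5 Conclusion

Both mSSA rates follow from the optimality of the truncated SVD, once the row to be forecast is counted as part of the perturbation. When $\mu$ may grow with $R$, the best power of $R$ in the forecasting bound lies between $3$ and $5$. We have not determined it.

## Overview of Appendix

Appendices A–C prove Theorems 4.1 and 4.2 in full. Appendix D concerns only the power of $R$. We use the following textbook facts.

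- **Eckart–Young–Mirsky** [10]. $[B]_r$ is a nearest matrix of rank at most $r$ to $B$, in both $\|\cdot\|$ and $\|\cdot\|_F$.
- **Sub-gaussian sums** [11]. Independent mean-zero variables satisfy $\|\sum_i\xi_i\|_{\psi_2}^2\le C_0^2\sum_i\|\xi_i\|_{\psi_2}^2$, with $C_0$ absolute.
- **Nets** [11]. The unit sphere of $\mathbb R^d$ has a $1/4$-net of at most $9^d$ points.
- **Chernoff's bound.** A binomial variable $S$ satisfies $\mathbb P(S<\mathbb ES/2)\le e^{-\mathbb ES/8}$.

## A Proof of Proposition 2.1

Each column of $A^k$ is a multiple of a column of $H^k$ restricted to its first $L$ rows. Hence $\operatorname{rank}A^k\le G$. Each entry of $M$ is a sum of $R$ terms of size at most $\Gamma_1\Gamma_2$. Each entry of $M-A$ is a sum of $R$ terms of size at most $\Gamma_1\epsilon$. ∎

## B Helper Lemmas

Let $Q=A^\dagger A$ be the projector onto the row space of $A$, and recall that $\|A^\dagger\|=1/\tau_r$.

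**Lemma B.1.** For every $B\in\mathbb R^{L\times\bar P}$,

$$\|[B]_r-A\|\le2\|B-A\|,\qquad Q(I-\Pi_B)=A^\dagger\big(A-[B]_r\big)(I-\Pi_B).$$

*Proof.* Since $A$ has rank $r$, we have $\|[B]_r-B\|\le\|A-B\|$. The triangle inequality gives the first claim. The second holds because $[B]_r(I-\Pi_B)=0$. ∎

**Lemma B.2.** If $\Xi\in\mathbb R^{L\times\bar P}$ has independent mean-zero entries of $\psi_2$-norm at most $\kappa$, then $\mathbb E\|\Xi\|^2\le C\kappa^2\bar P$.

*Proof.* We have $\|\Xi\|\le2\max_{u,v}|u^\top\Xi v|$, where $u,v$ range over $1/4$-nets of the two unit spheres. Each $u^\top\Xi v$ has $\psi_2$-norm at most $C_0\kappa$. By Jensen's inequality,

$$\exp\frac{\mathbb E\|\Xi\|^2}{4C_0^2\kappa^2}\le\sum_{u,v}\mathbb E\exp\frac{(u^\top\Xi v)^2}{C_0^2\kappa^2}\le2\cdot9^{L+\bar P}.$$

Take logarithms and use $L\le\bar P$. ∎

**Lemma B.3.** For either task, let $\mathrm{MSE}'$ be the error when the algorithm divides by $\rho$ instead of $\hat\rho$. Then $\mathrm{MSE}\le8\,\mathrm{MSE}'+12K^2/(\rho NT)$.

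*Proof.* Put $\nu=NT$. Let $\Theta$ be the target ($M$ or $m$), let $\hat\Theta$ be its estimate, and let $\Theta'=(\hat\rho/\rho)\hat\Theta$. Then

$$\hat\Theta-\Theta=\frac\rho{\hat\rho}(\Theta'-\Theta)+\frac{\rho-\hat\rho}{\hat\rho}\,\Theta .$$

Since $\rho\ge1/\nu$, flooring the observed fraction at $1/\nu$ only moves it closer to $\rho$. Thus $\mathbb E(\hat\rho-\rho)^2\le\rho/\nu$. As $\|\Theta\|_{\max}\le K$, the event $\{\hat\rho\ge\rho/2\}$ contributes at most $8\,\mathrm{MSE}'+8K^2/(\rho\nu)$.

The complementary event is independent of $\eta$ and has probability at most $e^{-\rho\nu/8}\le\nu^{-4}$. We always have $\|\hat\Theta\|_F\le\nu\|M+\eta\|_F$, and $\mathbb E\|M+\eta\|_F^2\le\nu K^2$. This event therefore contributes at most $\nu^{-4}(2\nu^3+2\nu)K^2\le4K^2/\nu$. ∎

## C Proofs - Imputation and Forecasting Analysis

Let $Y=Z/\rho$, with last row $y$, so that $\Pi=\Pi_{Y^\circ}$. Since $K^2/(\rho NT)\le\mathcal E$, Lemma B.3 lets us work with the estimates $[Y]_r$ and $y\Pi$. Set

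$$\Delta=\|Y-M\|+\|M-A\|_F+\|m\| .$$

Zeroing a row does not increase the operator norm, and $\|M^\circ-M\|=\|m\|$. Writing $Y^\circ-A=(Y-M)^\circ+(M^\circ-M)+(M-A)$, we obtain

$$\|Y-A\|\le\Delta\qquad\text{and}\qquad\|Y^\circ-A\|\le\Delta.\tag{2}$$

The entries $(\delta_{ij}-\rho)M_{ij}+\delta_{ij}\eta_{ij}$ of $\rho(Y-M)$ are independent and mean zero, with $\psi_2$-norm at most $2K$. By Lemma B.2 and Proposition 2.1,

$$\mathbb E\Delta^2\le C\big(K^2\bar P/\rho^2+NT(R\Gamma_1\epsilon)^2+K^2\bar P\big)\le C\,NT\,\mathcal E.\tag{3}$$

### C.1 Proof of Theorem 4.1

The matrix $[Y]_r-A$ has rank at most $2r$. By Lemma B.1 and (2), its operator norm is at most $2\Delta$. Hence $\|[Y]_r-M\|_F\le2\sqrt{2r}\,\Delta+\Delta$. Square this and apply (3). ∎

### C.2 Proof of Theorem 4.2

Since $a$ is a row of $A$, we have $a(I-Q)=0$. Therefore

$$y\Pi-m=(y-m)\Pi-mQ(I-\Pi)-(m-a)(I-Q)(I-\Pi).$$

Lemma B.1 with $B=Y^\circ$, together with (2), gives $\|Q(I-\Pi)\|\le2\Delta/\tau_r$. Thus

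$$\|y\Pi-m\|\le\|(y-m)\Pi\|+\frac{2\|m\|\Delta}{\tau_r}+\|m-a\| .$$

The projector $\Pi$ depends only on the first $L-1$ rows of $Z$, so it is independent of $y$. The coordinates of $y-m$ are independent and mean zero, with variance at most $K^2/\rho$. Hence

$$\mathbb E\|(y-m)\Pi\|^2=\sum_j\operatorname{Var}(y_j)\,\mathbb E\Pi_{jj}\le rK^2/\rho .$$

Using (3), $\tau_r^2\ge c_1NT/r$ and $L\le\bar P$, we conclude that

$$\frac{\mathbb E\|y\Pi-m\|^2}{\bar P}\le3\Big(\frac{rK^2}{\rho\bar P}+\frac{4\mu^2\,\mathbb E\Delta^2}{\tau_r^2}+(R\Gamma_1\epsilon)^2\Big)\le C\Big(1+\frac{\mu^2}{c_1}\Big)r\,\mathcal E.\qquad∎$$

## D Proofs - Dependence on the Number of Factors

### D.1 Proof of Theorem 4.3

We save a factor of $R$ by treating the sampling noise $F_{ij}=(\delta_{ij}/\rho-1)A_{ij}$ separately.

**Step 1: A deterministic bound.** Put $D=[Y]_r-A$, $d=\|D\|_F$ and

$$x=\rho^{-1}\big(\|M-A\|_F+\sqrt{2r}\,\|\delta\odot\eta\|\big).$$

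We have $Y-A=F+\rho^{-1}\delta\odot(M-A+\eta)$ and $\|D\|_*\le\sqrt{2r}\,d$. Expanding $\|Y-[Y]_r\|_F^2\le\|Y-A\|_F^2$ therefore gives

$$d^2\le2\langle Y-A,D\rangle\le2xd+2\langle F,D\rangle .$$

The columns of $D(I-\Pi_Y)=-A(I-\Pi_Y)$ lie in the column space of $A$. Hence $\langle F,D\rangle\le(\|F\Pi_Y\|_F+\|AA^\dagger F\|_F)\,d$, and

$$d^2\le12\big(x^2+\|AA^\dagger F\|_F^2+\|F\Pi_Y\|_F^2\big).\tag{4}$$

Since $\operatorname{rank}\Pi_Y\le r$, the identity in Lemma B.1 gives

$$\|\Pi_Y-Q\|_F^2\le2r-2\operatorname{tr}(Q\Pi_Y)=2\|Q(I-\Pi_Y)\|_F^2\le2d^2/\tau_r^2 .$$

By the Cauchy–Schwarz and AM–GM inequalities,

$$\|F\Pi_Y\|_F^2=\|FQ\|_F^2+\langle F^\top F,\Pi_Y-Q\rangle\le\|FQ\|_F^2+\frac{12\|F^\top F\|_F^2}{\tau_r^2}+\frac{d^2}{24}.$$

Insert this in (4), and use $AA^\dagger=(A^\dagger)^\top A^\top$ and $Q=A^\top(A^\dagger)^\top$. We get

$$d^2\le Cx^2+C\tau_r^{-2}\big(\|A^\top F\|_F^2+\|FA^\top\|_F^2+\|F^\top F\|_F^2\big).\tag{5}$$

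**Step 2: Moments.** Let $S_{\rm row}=\sum_i\|A_{i\cdot}\|^4$ and $S_{\rm col}=\sum_j\|A_{\cdot j}\|^4$. The $F_{ij}$ are independent and mean zero, with $\mathbb EF_{ij}^2\le A_{ij}^2/\rho$ and $\mathbb EF_{ij}^4\le A_{ij}^4/\rho^3$. Expanding the squares,

$$\mathbb E\|A^\top F\|_F^2\le\frac{S_{\rm row}}\rho,\qquad \mathbb E\|FA^\top\|_F^2\le\frac{S_{\rm col}}\rho,\qquad \mathbb E\|F^\top F\|_F^2\le\frac{S_{\rm row}+S_{\rm col}}{\rho^3}.$$

The last bound uses that $\mathbb E[F_{ij}F_{ij'}F_{i'j}F_{i'j'}]=0$ unless $i=i'$ or $j=j'$.

Each $A^k$ has rank at most $G$ and entries bounded by $b=\Gamma_1(\Gamma_2+\epsilon)$. With $\Lambda=\operatorname{diag}(\|A_{\cdot j}\|^2)$,

$$S_{\rm col}=\sum_k\langle A,A^k\Lambda\rangle\le\tau_1\sqrt G\sum_k\|A^k\Lambda\|_F\le\tau_1R\,b\sqrt{GL\,S_{\rm col}} .$$

Thus $S_{\rm col}\le\tau_1^2R^2Gb^2L$. Transposing gives $S_{\rm row}\le\tau_1^2R^2Gb^2\bar P$.

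**Step 3: Collecting terms.** Take expectations in (5). Apply Lemma B.2 to $\delta\odot\eta$, and use $\tau_1^2/\tau_r^2\le c_2/c_1$:

$$\frac{\mathbb Ed^2}{NT}\le C\Big(\frac{(R\Gamma_1\epsilon)^2}{\rho^2}+\frac{RG\gamma^2}{\rho^2L}+\frac{c_2}{c_1}\cdot\frac{R^2Gb^2}{\rho^3L}\Big).$$

Finally, $b^2/L\le2\Gamma_1^2(\Gamma_2^2/L+\epsilon^2)$ and $\|[Y]_r-M\|_F\le d+\sqrt{NT}\,R\Gamma_1\epsilon$. Since $K^2\le C_1\gamma^2R^2$, Lemma B.3 completes the proof. ∎

### D.2 Proof of Proposition 4.1

Take $N=T=L=2r^3$, $\rho=1$ and $\eta=0$, so that $Z_{tn}=M_{tn}=f_n(t)$. Let $s(t)=(-1)^{\lceil t/r\rceil}$ for $1\le t\le L-2r$, and $s(t)=0$ otherwise. Define

$$f_n(t)=\frac1{\sqrt r}\sum_{k=1}^r\cos\frac{2\pi k(t-n)}r+\frac2{\sqrt r}\,s(n)s(t).$$

The first term combines $2r$ sines and cosines in $t$, each of Hankel rank at most $2$. For these factors, take $H^k$ to be the exact Hankel matrix. The second term combines $r$ copies of the factor $\epsilon s(t)$, with $\epsilon=2r^{-3/2}\le1$ and loadings $s(n)$. For these, take $H^k=0$. Properties 2.1 and 2.2 then hold with $R=3r$, $G=2$ and $\Gamma_1=\Gamma_2=1$.

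Let $v_0,\dots,v_{r-1}\in\mathbb R^L$ be the indicator vectors of the residue classes modulo $r$. Then $A=\sqrt r\sum_cv_cv_c^\top$ has $r$ nonzero singular values, all equal to $L/\sqrt r$. So Property 4.1 holds with $c_1=c_2=1$.

The vector $s=(s(t))_{t\in[L]}$ is orthogonal to every $v_c$ and to the last coordinate vector $e_L$. Hence $m=\sqrt r\,v_0^\top$, and

$$Z^\circ=\frac2{\sqrt r}\,ss^\top+\sqrt r\sum_{c\ne0}v_cv_c^\top+\sqrt r\,(v_0-e_L)v_0^\top$$

is an SVD with $r+1$ terms, up to normalization of the vectors. The first term has singular value $2(L-2r)/\sqrt r>L/\sqrt r$. The next $r-1$ have singular value $L/\sqrt r$, and the last has a strictly smaller one.

Truncation therefore discards the direction $v_0$, and $\hat m=m\Pi=0$. It follows that $\mathrm{MSE}_{\rm fore}=\mu^2=\|m\|^2/L=1$, while $1/L+\epsilon^2=9/(2r^3)$. The imputation error is also positive, because $M$ has rank $r+1$. ∎
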